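\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Sharp dimension-dependent limits on over-relaxation of the Peaceman-Rachford splitting method for two strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a solvable inclusion given by two maximal $\beta$-strongly monotone operators, $\beta>0$, Monteiro and Sim proved that the relaxed Peaceman-Rachford (PR) splitting method converges for relaxation parameters up to $2+\beta$. This paper determines how far that value can be exceeded. Let the $k$-th relaxation parameter be $2+\beta+\eps_k$, with $\{\eps_k\}$ nonnegative and nonincreasing. In each finite dimension $n\ge3$, the iterates converge on every instance if and only if $\eps_k=\mathcal O(k^{-1/2})$. In an infinite-dimensional Hilbert space, they converge weakly on every instance if and only if $\sum\eps_k^2<\infty$. In the plane, the critical order is $k^{-2/7}$: a small multiple of it guarantees convergence and a large multiple does not. The convergence results do not need $\{\eps_k\}$ to be nonincreasing. The counterexamples have unbounded iterates and use general monotone operators rather than subdifferentials.
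\end{abstract}

\section{Introduction}

Let $\cX$ be a real Hilbert space, let $\beta>0$, and let $A,B:\cX\tos\cX$ be maximal $\beta$-strongly monotone operators for which
\begin{equation}\label{incl}
0\in(A+B)(u)
\end{equation}
has a solution. We study the relaxed Peaceman-Rachford (PR) splitting method
\begin{equation}\label{PR}
u_k=J_A(x_k),\qquad v_k=J_B(2u_k-x_k),\qquad x_{k+1}=x_k+\theta_k(v_k-u_k),\qquad k\ge1,
\end{equation}
where $J_T=(I+T)^{-1}$, with relaxation parameters
\begin{equation}\label{excess}
\theta_k=\theta_*+\eps_k,\qquad \theta_*:=2+\beta,\qquad \eps_k\ge0 .
\end{equation}
We call $\eps_k$ the \emph{excess}. An excess occurs, for instance, when $\beta$ is replaced by a running estimate, since difference quotients of $A$ and $B$ only bound $\beta$ from above. A stepsize $\gamma$ is covered by replacing $(A,B,\beta)$ with $(\gamma A,\gamma B,\gamma\beta)$.

We first review the case of a constant parameter $\theta$. For merely monotone operators, convergence for $\theta\in(0,2)$ is classical \cite{EB,LM}. Under our assumptions, it was extended to $\theta<\theta_*$ in \cite{DF}; see also \cite{BDP} for an approach through averaged operators. Monteiro and Sim \cite{MS} proved convergence at $\theta=\theta_*$ in finite dimension, and gave a non-convergent instance for $\theta\ge\theta_*+\min\{\beta,1/\beta\}$. Paper \cite{Sim} studies the interval between these values. It reports convergence there in dimension one, and asserts it in higher dimensions under a technical assumption. In fact, a planar rotation rules out every constant $\theta>\theta_*$ (see the remark after Lemma~\ref{onestep}). This elementary observation is close to the tightness examples of \cite{Gis,HRY}. It means that any improvement of the range in \cite{MS} must use variable parameters.

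For variable parameters, the Krasnosel'ski\u{\i}-Mann theorem \cite{BC} applies as long as each step is nonexpansive. Paper \cite{San} gives necessary and sufficient conditions on relaxation sequences for the extended Douglas-Rachford method of \cite{NAG}, again for sequences within the pointwise bounds. Steps beyond the bound can be treated as errors in a quasi-Fej\'er analysis \cite{Com}, which leads to the condition $\sum\eps_k<\infty$. We are not aware of an earlier convergence result for \eqref{PR}--\eqref{excess} with a vanishing nonsummable excess, or of a counterexample with a vanishing excess.

Call $\{\eps_k\}$ \emph{admissible} for $\cX$ if, for all $A,B$ as above and all $x_1$, the sequence $\{x_k\}$ converges weakly to a fixed point of the iteration. We prove the following results.
\begin{itemize}
\item If $\dim\cX=2$, there are positive constants $\delta$ and $\Delta$, depending only on $\beta$, such that $\{\eps_k\}$ is admissible when $\eps_k\le\delta k^{-2/7}$ for all large $k$, and is not admissible when $\eps_k\ge\Delta k^{-2/7}$ for all large $k$ (Theorems~\ref{thm:plane} and~\ref{ex:plane}).
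\item If $3\le\dim\cX<\infty$, a nonincreasing sequence is admissible if and only if $\sup_k k\eps_k^2<\infty$ (Theorems~\ref{thm:finite} and~\ref{ex:three}).
\item If $\dim\cX=\infty$, a nonincreasing sequence is admissible if and only if $\sum_k\eps_k^2<\infty$ (Theorems~\ref{thm:l2} and~\ref{ex:hilbert}).
\end{itemize}

The basic inequality of \cite{MS} comes from adding the monotonicity inequalities of $A$ and $B$. We also use their difference, which shows that a step with parameter $\theta_*$ dissipates the fourth power of the residual. This already gives the condition $\sum\eps_k^2<\infty$. Beyond it, an orbit can grow only by rotating more and more slowly, and monotonicity limits the ways in which it can slow down. We express these limits by a rank argument in $\R^n$ and by an almost conserved angular velocity in the plane.

The rest of the paper is arranged as follows. Section~\ref{sec:not} fixes notation. Section~\ref{sec:basic} derives the basic inequalities and the dimension-free convergence result. Section~\ref{sec:conv} proves the two finite-dimensional convergence results. Section~\ref{sec:ex} constructs the three matching non-convergent instances. Section~\ref{sec:end} summarizes the results and their limitations.

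\section{Basic concepts and notation}\label{sec:not}

This section collects the standard facts that we use. Unless another source is given, they can be found in \cite{BC}.

A subset of $\cX\times\cX$, or the operator having it as graph, is monotone if $\inner{a-a'}{u-u'}\ge0$ for any two of its elements $(a,u)$ and $(a',u')$. Every monotone operator has a maximal monotone extension, and inverses of maximal monotone operators are maximal monotone. An operator $T$ is maximal $\beta$-strongly monotone if $T-\beta I$ is maximal monotone. In that case $J_T$ and $2J_T-I$ are single-valued, everywhere defined and nonexpansive. If $H$ is a nonempty closed convex set with normal cone operator $N_H$, and $T:H\to\cX$ is continuous and monotone, then $T+N_H$ is maximal monotone \cite[Theorem~3]{Roc}.

We use Opial's lemma together with the demiclosedness principle in the following form. Suppose that $T$ is nonexpansive and has fixed points, that $x_k-T(x_k)\to0$, and that $\|x_k-x^*\|$ converges for every fixed point $x^*$. Then $\{x_k\}$ converges weakly to a fixed point. We also use the Paley-Zygmund inequality: a nonnegative random variable $Z$ with $0<\E Z^2<\infty$ satisfies $Z\ge\E Z/2$ with probability at least $(\E Z)^2/(4\E Z^2)$.

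The plane is identified with $\C$, so that $\inner{a}{b}=\re(a\bar b)$. The letter $K$ denotes a positive constant whose value may change between occurrences. What it may depend on is specified in each subsection.

\section{The relaxed PR splitting method with an excess}\label{sec:basic}

This section establishes the inequalities behind all of our convergence results, and shows that a square summable excess is admissible in every Hilbert space.

Given vectors $x,u,v$, define
\begin{gather*}
r=u-v,\qquad s=u+v,\qquad y=x-\tfrac{\theta_*}2r,\qquad w=y-\tfrac\beta2r-\tfrac12s,\\
a=x-(1+\beta)u,\qquad b=2u-x-(1+\beta)v .
\end{gather*}
Then $a=y+r/2-(1+\beta)s/2$ and $b=-y+r/2+(1-\beta)s/2$. Expanding the inner products gives
\begin{gather}
\inner au+\inner bv=\inner yr-\tfrac\beta2\|s\|^2,\qquad
\inner au-\inner bv=\inner ws+\tfrac12\|r\|^2,\label{id1}\\
\|x-\theta r\|^2=\|x\|^2+\theta\left[(\theta-\theta_*)\|r\|^2-2\inner yr\right]\qquad\forall\theta\in\R.\label{id2}
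\end{gather}
The first identity in \eqref{id1} is the one behind the analysis of $\theta=\theta_*$ in \cite{MS}.

Now let $u=J_A(x)$ and $v=J_B(2u-x)$. All the vectors above become continuous functions of $x$, and
\begin{equation}\label{ab}
a\in(A-\beta I)(u),\qquad b\in(B-\beta I)(v).
\end{equation}
The set of fixed points $F=\{x:r(x)=0\}$ is nonempty because \eqref{incl} is solvable.

\begin{lemma}\label{pair}
Let $x,x'\in\cX$. Write $\Delta x=x-x'$, $\Delta r=r(x)-r(x')$, and so on, and set $e=\inner{\Delta y}{\Delta r}$. Then:
\begin{itemize}
\item[(a)] $\frac\beta2\|\Delta s\|^2\le e$ and $\left|\inner{\Delta w}{\Delta s}+\frac12\|\Delta r\|^2\right|\le e$;
\item[(b)] $\|\Delta y\|\le\|\Delta x\|$, $\|\Delta r\|\le\|\Delta x\|$ and $\|\Delta w\|\le3\|\Delta x\|$;
\item[(c)] $\|\Delta r\|^4\le c_\beta\|\Delta x\|^2e$, where $c_\beta=(2+6\sqrt{2/\beta})^2$.
\end{itemize}
\end{lemma}

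\begin{proof}
By \eqref{ab}, both $\inner{\Delta a}{\Delta u}$ and $\inner{\Delta b}{\Delta v}$ are nonnegative. Hence \eqref{id1}, applied to the differences, gives (a). Statement (b) follows from
\[
\|\Delta x\|^2=\|\Delta y\|^2+\theta_*e+\tfrac14\theta_*^2\|\Delta r\|^2
\]
and $\|\Delta s\|\le2\|\Delta x\|$. Finally, (b) gives $e\le\|\Delta x\|^2$, so that
\[
\|\Delta r\|^2\le2e+6\|\Delta x\|\,\|\Delta s\|\le(2+6\sqrt{2/\beta})\,\|\Delta x\|\sqrt e .\qedhere
\]
\end{proof}

Let $x^*\in F$, and let $u^*=J_A(x^*)$ be the solution of \eqref{incl}. Replacing $A$ by $A(\cdot+u^*)-(x^*-u^*)$ and $B$ by $B(\cdot+u^*)+(x^*-u^*)$ turns $(x_k,u_k,v_k)$ into $(x_k-x^*,u_k-u^*,v_k-u^*)$. We refer to this as \emph{centering at $x^*$}. After centering, all the functions above vanish at $x=0$. We give their values at $x_k$ the subscript $k$, and set
\[
e_k=\inner{y_k}{r_k}\ge0,\qquad e_{kl}=\inner{y_k-y_l}{r_k-r_l}\ge0 .
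\]
Lemma~\ref{pair} applies to the pairs $(x_k,0)$ and $(x_k,x_l)$.

\begin{lemma}\label{energy}
After centering at any point of $F$, we have for every $k$
\begin{align}
\|x_{k+1}\|^2&=\|x_k\|^2+\theta_k\left(\eps_k\|r_k\|^2-2e_k\right)\label{en1}\\
&\le\left(1+\tfrac14c_\beta\theta_k\eps_k^2\right)\|x_k\|^2-\theta_ke_k.\label{en2}
\end{align}
\end{lemma}

\begin{proof}
The equality is \eqref{id2}. By Lemma~\ref{pair}(c), $\eps_k\|r_k\|^2\le\eps_k\|x_k\|\sqrt{c_\beta e_k}\le\frac14c_\beta\eps_k^2\|x_k\|^2+e_k$.
\end{proof}

\begin{theorem}\label{thm:l2}
If $\sum_k\eps_k^2<\infty$, then $\{x_k\}$ converges weakly to a point of $F$, and $\{u_k\}$ and $\{v_k\}$ converge strongly to the solution of \eqref{incl}.
\end{theorem}

\begin{proof}
Center at an arbitrary point of $F$. By \eqref{en2}, $\|x_k\|$ converges and $\sum e_k<\infty$. Lemma~\ref{pair} then gives $r_k\to0$ and $s_k\to0$, so $u_k\to0$ and $v_k\to0$. The map $I-r$ is nonexpansive because $\inner{\Delta x}{\Delta r}\ge\|\Delta r\|^2$. Opial's lemma completes the proof.
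\end{proof}

The next result describes what a failure of convergence looks like in finite dimension.

\begin{lemma}\label{alt}
Assume that $\dim\cX<\infty$, that $\eps_k\to0$, and that $\{x_k\}$ does not converge to a point of $F$. Then, after centering at a suitable point of $F$, no $x_k$ is zero, and
\begin{equation}\label{osc}
\limsup_k\|x_k\|=\infty\qquad\text{or}\qquad 0=\liminf_k\|x_k\|<\limsup_k\|x_k\| .
\end{equation}
\end{lemma}

\begin{proof}
No iterate lies in $F$, since otherwise the sequence would be eventually constant. If $\{x_k\}$ is unbounded, any center works. Suppose it is bounded. If $\liminf\|r_k\|>0$, then $\liminf e_k>0$ by Lemma~\ref{pair}(c), and \eqref{en1} gives $\|x_k\|^2\to-\infty$, which is impossible. Hence $\{x_k\}$ has a cluster point in $F$, and we center there.
\end{proof}

\section{On the convergence of the method in finite dimension}\label{sec:conv}

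This section shows that a finite-dimensional space tolerates an excess which is not square summable. Its first subsection treats an arbitrary finite dimension, and its second one treats the plane.

\subsection{Convergence for $\eps_k=\mathcal O(k^{-1/2})$}

In this subsection, $\dim\cX=n$ and $\eps_k\le C/\sqrt k$ for all $k$. The problem is centered, and no $x_k$ is zero. Constants depend only on $n$, $\beta$ and $C$. For $i\ge0$, define
\[
t_i=2^i,\qquad I_i=\{t_i,\dots,2t_i-1\},\qquad R_i=\|x_{t_i}\|,\qquad
g_i=\frac1{R_i^2\sqrt{t_i}}\sum_{k\in I_i}\|r_k\|^2 .
\]

\begin{lemma}\label{block}
For every $i$, we have $\|x_l\|\le K\|x_k\|$ whenever $t_i\le k\le l\le2t_i$, and
\[
\sum_{k\in I_i}e_k\le KR_i^2,\qquad \sum_{k\in I_i}\|r_k\|^4\le KR_i^4,\qquad g_i\le K,\qquad R_{i+1}^2\le(1+Kg_i)R_i^2 .
\]
\end{lemma}

\begin{proof}
Since $\sum_{k\in I_i}\eps_k^2\le C^2$, the bounds on $\|x_l\|$ and $\sum e_k$ follow from \eqref{en2}. Lemma~\ref{pair}(c) then bounds $\sum\|r_k\|^4$, and the Cauchy-Schwarz inequality bounds $g_i$. The last inequality follows from \eqref{en1}.
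\end{proof}

Thus $g_i$ bounds the growth of the orbit over the block $I_i$. The following result says that at most $n$ late and well separated blocks of comparable radius can have a large $g_i$.

\begin{lemma}\label{rank}
There is a constant $K_1\ge2$ with the following property. Let $g\in(0,1]$, $M\ge1$ and $\Lambda=K_1g^{-4(3n+5)}$. Then there are no indices $i_0<\dots<i_n$ such that $t_{i_0}\ge M^2\Lambda$, $t_{i_{p+1}}\ge\Lambda t_{i_p}$ for $p<n$, and
\[
g_{i_p}\ge g,\qquad R_{i_p}\le MR_{i_q}\qquad\forall p,q\in\{0,\dots,n\}.
\]
\end{lemma}

\begin{proof}
Suppose that such indices exist, and abbreviate $t_{i_p},R_{i_p}$ as $t_p,R_p$. The constants $K$ below do not depend on $g$, $M$ or $K_1$.

We first select one iterate from each block. Draw $k_p\in I_{i_p}$ independently, with probabilities proportional to $\theta_k$. These probabilities are within a factor $K$ of $1/t_p$. Since $\theta_kr_k=x_k-x_{k+1}$, Lemma~\ref{block} gives
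\[
\|\E r_{k_p}\|\le\frac{KR_p}{t_p},\qquad \E e_{k_p}\le\frac{KR_p^2}{t_p},\qquad
\E\|r_{k_p}\|^2\ge\frac{gR_p^2}{K\sqrt{t_p}},\qquad \E\|r_{k_p}\|^4\le\frac{KR_p^4}{t_p}.
\]
For $p<q$, independence gives
\[
\E e_{k_pk_q}=\E e_{k_p}+\E e_{k_q}-\inner{\E y_{k_p}}{\E r_{k_q}}-\inner{\E r_{k_p}}{\E y_{k_q}}\le KMR_pR_q/t_p .
\]
By the Paley-Zygmund inequality, the event $\|r_{k_p}\|^2\ge\frac12\E\|r_{k_p}\|^2$ has probability at least $g^2/K$. Condition each $k_p$ on this event. The expectation of a nonnegative function of one or two of the indices then grows by a factor of at most $Kg^{-4}$. Hence
\[
\sum_p\frac{t_pe_{k_p}}{R_p^2}+\sum_{p<q}\frac{t_pe_{k_pk_q}}{MR_pR_q}
\]
has conditional expectation at most $Kg^{-4}$. We can therefore fix $k_0,\dots,k_n$ so that
\begin{equation}\label{sel}
\|r_{k_p}\|^2\ge\frac{gR_p^2}{K\sqrt{t_p}},\qquad e_{k_p}\le\frac{KR_p^2}{g^4t_p},\qquad
e_{k_pk_q}\le\frac{KMR_pR_q}{g^4t_p}\quad(p<q).
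\end{equation}
By Lemmas~\ref{pair} and~\ref{block}, it follows that
\begin{equation}\label{sel2}
\|s_{k_p}\|\le Kg^{-2}R_pt_p^{-1/2},\qquad \|r_{k_p}\|\le Kg^{-1}R_pt_p^{-1/4},\qquad \|w_{k_p}\|\le KR_p .
\end{equation}

Consider the $(n+1)\times(n+1)$ matrix with entries
\[
H_{pq}=\frac{\sqrt{t_p}}{R_pR_q}\inner{s_{k_p}}{w_{k_q}} .
\]
Its rank is at most $n$, and $|H_{pq}|\le Kg^{-2}$ by \eqref{sel2}. Lemma~\ref{pair}(a) gives $\inner{s_k}{w_k}\le e_k-\|r_k\|^2/2$. Since $t_p\ge\Lambda$, \eqref{sel} yields $H_{pp}\le-g/K$ once $K_1$ is large.

Applying Lemma~\ref{pair}(a) to $(x_k,x_l)$, $(x_k,0)$ and $(x_l,0)$, we obtain
\[
\left|\inner{s_k}{w_l}+\inner{w_k}{s_l}+\inner{r_k}{r_l}\right|\le e_{kl}+e_k+e_l .
\]
Together with \eqref{sel} and \eqref{sel2}, this shows that for $p<q$,
\[
|H_{pq}|\le Kg^{-4}Mt_p^{-1/2}+Kg^{-2}(t_p/t_q)^{1/2}+Kg^{-2}(t_p/t_q)^{1/4}\le Kg^{-4}\Lambda^{-1/4}.
\]
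Every term of $\det H$, other than the diagonal product, contains an entry above the diagonal. Hence
\[
|\det H|\ge g^{n+1}/K-Kg^{-2n-4}\Lambda^{-1/4}=g^{n+1}\left(1/K-KK_1^{-1/4}\right).
\]
This is positive for large $K_1$, which contradicts the rank bound.
\end{proof}

\begin{theorem}\label{thm:finite}
If $\dim\cX<\infty$ and $\sup_kk\eps_k^2<\infty$, then $\{x_k\}$ converges to a point of $F$.
\end{theorem}

\begin{proof}
Suppose not, and center as in Lemma~\ref{alt}. We claim that there is a constant $K_2\ge1$ such that, for every $M\ge1$ and $i<j$,
\begin{equation}\label{claim}
t_i\ge M^4\ \text{ and }\ R_i\le R_l\le MR_i\ \text{ for }i\le l<j\qquad\Longrightarrow\qquad R_j\le K_2R_i .
\end{equation}
To see this, let $N(g)$ be the number of indices $l\in[i,j)$ with $g_l\ge g$. For $g\le1$, let $\Lambda$ be as in Lemma~\ref{rank} and put $m=\lceil\log_2\Lambda\rceil$. Each such index with $l\ge2m$ satisfies $t_l\ge\max\{M^4,\Lambda^2\}\ge M^2\Lambda$. If there were more than $nm$ of these, taking every $m$-th one would contradict Lemma~\ref{rank}. Thus $N(g)\le(n+2)m\le K(1+\log(1/g))$. Since also $g_l\le K$, we get
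\[
\sum_{l=i}^{j-1}g_l=\int_0^\infty N(g)\,dg\le K ,
\]
and \eqref{claim} follows from the last inequality of Lemma~\ref{block}.

Take $M=K_2$. By the first assertion of Lemma~\ref{block}, the alternative \eqref{osc} also holds for the sequence $\{R_i\}$. Hence there are $i<j$ with $t_i\ge M^4$ and $R_j>MR_i$. Choose such a pair with $j-i$ minimal. For $i<l<j$, minimality gives $R_l\le MR_i$ and $R_l\ge R_j/M>R_i$. Then \eqref{claim} yields $R_j\le MR_i$, a contradiction.
\end{proof}

\subsection{Convergence in the plane for $\eps_k\le\delta k^{-2/7}$}

In this subsection, $\cX=\C$, the problem is centered, and constants depend only on $\beta$. We attach an angular velocity to each period of growth, and show that it hardly changes from one such period to the next. The underlying idea is familiar from Korn's inequality: a vector field whose derivative has a small symmetric part is close to a single infinitesimal rigid motion.

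\begin{definition}
A \emph{window of scale $R>0$} is a set $W=\{p,\dots,q-1\}$ such that $R\le|x_k|\le3R$ for $p\le k\le q$ and $|x_q|^2-|x_p|^2\ge R^2$. We write $\E_W$ for the average over $k\in W$ with weights proportional to $\theta_k$. When $\E_W|y|^2>0$, we set
\[
\omega(W)=\frac{\im\E_W(r\bar y)}{\E_W|y|^2}.
\]
\end{definition}

\begin{lemma}\label{window}
There are constants $\bar\eps\in(0,1]$ and $K$ with the following property. Let $W$ and $W'$ be windows whose scales differ by a factor of at most two, and let $\eps_k\le\eps\le\bar\eps$ on $W\cup W'$. Then:
\begin{itemize}
\item[(a)] $W$ has at least $1/(K\eps^2)$ elements;
\item[(b)] $\omega(W)$ is defined, and $0<|\omega(W)|\le K\sqrt\eps$;
\item[(c)] $|1/\omega(W)-1/\omega(W')|\le K\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
All relations used below are homogeneous, so we may assume that $W=\{p,\dots,q-1\}$ has scale one. Put
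\[
T=\sum_{k\in W}\theta_k,\quad V=\E_W|r|^2,\quad G=\eps V,\quad \sigma=\E_W|y|^2,\quad d=\E_W(y^2),\quad m=\E_W(r\bar y).
\]
Primes denote the same quantities for $W'$. Each estimate for $W$ has a counterpart for $W'$.

\emph{Step 1: averages over one window.} Summing \eqref{en1} over $W$ gives
\begin{equation}\label{w1}
1/T+2\E_We\le G .
\end{equation}
In particular, $V>0$. By Lemma~\ref{pair}(c), $V^2\le\E_W|r|^4\le K\E_We\le K\eps V$, so $V\le K\eps$. Hence $T\ge1/(K\eps^2)$, which proves (a). Since $|x|-\theta_*|r|/2\le|y|\le|x|$, we have $1/2\le\sigma\le9$ if $\bar\eps$ is small. It follows that $\omega=\omega(W)$ is defined and that $|\omega|\le K\sqrt V\le K\sqrt\eps$. Summing the complex identities
\[
x_{k+1}-x_k=-\theta_kr_k,\qquad x_{k+1}^2-x_k^2=\theta_k(\eps_kr_k^2-2r_ky_k)
\]
and using \eqref{w1}, we also obtain
\begin{equation}\label{w2}
|\E_Wr|\le KG,\qquad |\E_W(ry)|\le KG .
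\end{equation}

\emph{Step 2: comparison of two windows.} For $k\in W$ and $l\in W'$, let
\[
\Gamma_{kl}=\inner{y_k}{r_l}+\inner{r_k}{y_l}=e_k+e_l-e_{kl}.
\]
Since $e_{kl}\ge0$, we have $|\Gamma_{kl}|\le2(e_k+e_l)-\Gamma_{kl}$. By \eqref{w1} and \eqref{w2}, the average of $|\Gamma_{kl}|$ over $W\times W'$ is therefore at most $K(G+G')$. The average over $l\in W'$ of
\[
2\Gamma_{kl}y_l=(y_k\bar r_l+\bar y_kr_l+r_k\bar y_l+\bar r_ky_l)\,y_l
\]
equals $h_k+\bar y_k\E_{W'}(ry)$, where $h_k=\sigma'r_k+d'\bar r_k+\overline{m'}\,y_k$. Consequently,
\begin{equation}\label{w3}
\E_W|h|\le K(G+G').
\end{equation}
We have $\E_W(h\bar y)=\sigma'm+d'\,\overline{\E_W(ry)}+\sigma\overline{m'}$. Taking imaginary parts and using \eqref{w2} and \eqref{w3}, we get
\begin{equation}\label{w4}
|\omega-\omega'|\le K(G+G').
\end{equation}

\emph{Step 3: a bound on $V$.} Rotating the coordinates does not change $\omega$, so we may assume that $d\ge0$. We claim that for $k\in W$,
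\begin{equation}\label{w5}
|r_k|^2\le K\left(e_{k,k+1}+e_k+e_{k+1}+|\re r_k|+|\re r_{k+1}|\right).
\end{equation}
If $|r_{k+1}-r_k|\ge|r_k|/4$, this follows from Lemma~\ref{pair}(c), because $|x_{k+1}-x_k|=\theta_k|r_k|$. If $|\re r_k|\ge|r_k|/2$, it follows from $|r_k|\le3$. In the remaining case, $|\im r_k|\ge\frac34|r_k|$ and $|\im r_{k+1}|\ge\frac12|r_k|$. The identity
\[
y_{k+1}-y_k=-\theta_kr_k-\tfrac{\theta_*}2(r_{k+1}-r_k)
\]
then gives $|\im y_{k+1}-\im y_k|\ge|r_k|$. So for $j=k$ or $j=k+1$,
\[
\tfrac14|r_k|^2\le|\im y_j\,\im r_j|\le e_j+3|\re r_j| ,
\]
which proves \eqref{w5}. The same identity shows that
\[
2e_{k,k+1}/\theta_k=|r_k|^2-|r_{k+1}|^2+(\eps_k/\theta_k)|r_{k+1}-r_k|^2 .
\]
Since $|r_{k+1}-r_k|\le\theta_k|r_k|$ and $TG\ge1$, we get $\sum_{k\in W}e_{k,k+1}\le KTG$. Now sum \eqref{w5} over $W$. The terms with index $q$ contribute at most $K\le KTG$. Therefore
\begin{equation}\label{w6}
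V\le K\left(G+\E_W|\re r|\right).
\end{equation}

\emph{Step 4: conclusion.} Use \eqref{w3} with $W'=W$, so that $h=\sigma r+d\bar r+\bar my$. Its real part gives $\E_W|\re r|\le K(G+|m|)$. As $G=\eps V$, it follows from \eqref{w6} that $V\le K|m|$ for small $\bar\eps$. Next, $\E_W(hy)=\sigma\E_W(ry)+2d\bar m$, so $d|m|\le KG\le K\eps|m|$. Thus $d\le1/4$ for small $\bar\eps$, and hence $|r_k|\le4|h_k|+12|m|$. Multiplying by $|r_k|\le3$ and averaging gives $V\le KG+12|m|\sqrt V$, and so $\sqrt V\le K|m|$. Finally,
\[
|m|\le\E_We+9|\omega|\le3\eps\sqrt V+9|\omega| .
\]
For small $\bar\eps$ we conclude that $0<V\le K\omega^2$, which completes the proof of (b).

Now \eqref{w4} becomes $|\omega-\omega'|\le K\eps(\omega^2+\omega'^2)$. For small $\bar\eps$, this and (b) imply that $|\omega|$ and $|\omega'|$ differ by a factor of at most two. Dividing by $|\omega\omega'|$ gives (c).
\end{proof}

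\begin{theorem}\label{thm:plane}
There is $\delta>0$, depending only on $\beta$, such that if $\dim\cX=2$ and $\eps_k\le\delta k^{-2/7}$ for all large $k$, then $\{x_k\}$ converges to a point of $F$.
\end{theorem}

\begin{proof}
Suppose that convergence fails, and center as in Lemma~\ref{alt}. By \eqref{en2}, $|x_{k+1}|\le\frac32|x_k|$ for all large $k$. Hence every late passage of $|x_k|$ from below $R$ to at least $2R$ contains a window of scale $R$. Indeed, let $q$ be the first index of the passage with $|x_q|\ge2R$, and let $p-1$ be the last index before $q$ with $|x_{p-1}|<R$.

By \eqref{osc}, we obtain windows $W_j=\{p_j,\dots,q_j-1\}$, $j\ge1$, with $q_j\le p_{j+1}$ and with $p_1$ as large as we wish. In the first case of \eqref{osc}, we take the first passages to the levels $2^jR$, and the scales double. In the second case, we take successive passages at one fixed scale.

Put $\epsilon_j=\delta p_j^{-2/7}$ and $\omega_j=\omega(W_j)$. Take $p_1$ so large that Lemma~\ref{window} applies to $W_j,W_{j+1}$ with the bound $\epsilon_j$, and that $p_j\epsilon_j^2\ge1$. Part (a) gives $1\le K\epsilon_j^2\min\{p_{j+1}-p_j,p_j\}$. Therefore
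\[
\epsilon_j\le K\delta^3p_j^{-6/7}\min\{p_{j+1}-p_j,p_j\}\le K\delta^3\int_{p_j}^{p_{j+1}}t^{-6/7}dt .
\]
Parts (b) and (c) now yield
\[
\frac{p_j^{1/7}}{K\sqrt\delta}\le\frac1{|\omega_j|}\le\frac1{|\omega_1|}+K\sum_{i<j}\epsilon_i\le\frac1{|\omega_1|}+K\delta^3p_j^{1/7}.
\]
Letting $j\to\infty$ gives $1\le K\delta^{7/2}$, which is false for small $\delta$.
\end{proof}

\section{Non-convergent instances}\label{sec:ex}

This section shows that the three convergence theorems are sharp. After describing a common form for the instances, it treats the plane, dimension three and infinite dimension in separate subsections.

Let $U$ and $U'$ be maximal monotone operators whose graphs contain $(0,0)$, and define
\begin{equation}\label{AB}
A(u)=\beta u+U^{-1}(u),\qquad B(v)=\beta v-(U')^{-1}(-v).
\end{equation}
These operators are maximal $\beta$-strongly monotone, and $0$ solves \eqref{incl}. With $u'=-v$ and $a'=-b$, a step $x\mapsto x_+$ of \eqref{PR} is characterized by $u\in U(a)$, $u'\in U'(a')$ and
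\begin{equation}\label{step}
a=x-(1+\beta)u,\qquad a'=x-2u-(1+\beta)u',\qquad x_+=x-\theta(u+u').
\end{equation}

\begin{lemma}\label{onestep}
There are positive constants $\bar\eta$ and $K_0$, depending only on $\beta$, such that the following statements hold for complex numbers satisfying \eqref{step} with $\theta=\theta_*+\eps$ and $\eps\ge0$:
\begin{itemize}
\item[(a)] if $|u|\le\lambda|a|$ and $|u'|\le\lambda|a'|$ with $0\le\lambda\le1/(6+2\beta)$, then $|u|,|u'|\le2\lambda|x|$ and $|a-x|,|a'-x|\le(6+2\beta)\lambda|x|$;
\item[(b)] if $|u-\ii\eta a|\le2\eta^4|a|$ and $|u'-\ii\eta a'|\le2\eta^4|a'|$ with $0<\eta\le\bar\eta$, then $|u|\ge\eta|x|/2$ and
\[
|x_+|^2\ge\left[1+\theta\eta^2(\eps-K_0\eta^2)\right]|x|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The number $m=\max\{|u|,|u'|\}$ satisfies $m\le\lambda(|x|+(3+\beta)m)$, which gives (a). In (b), part (a) with $\lambda=2\eta$ shows that $u$ and $u'$ both equal $\ii\eta x+\mathcal O(\eta^2|x|)$. For small $\bar\eta$ we get $|u|\ge\eta|x|/2$, $|r|=|u+u'|\ge\eta|x|$, and $|s|=|u-u'|=\mathcal O(\eta^2|x|)$. Since $\inner a{\ii a}=0$, \eqref{id1} gives
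\[
\inner yr=\inner au+\inner{a'}{u'}+\tfrac\beta2|s|^2=\mathcal O(\eta^4|x|^2).
\]
The conclusion follows from \eqref{id2}.
\end{proof}

We make one remark about constant parameters. For $U(a)=U'(a)=\ii\eta a$, the iteration is multiplication by a complex number. By (b), its modulus exceeds one if $\theta>\theta_*$ is fixed and $\eta$ is small. Here $A$ and $B$ are single-valued, and for all but countably many directions of $x_1$, no coordinate of any iterate vanishes. The latter property is Assumption~4.1 of \cite{Sim}. Hence Corollary~4.7 in the cited version of that paper does not hold as stated in dimension two.

\subsection{A planar instance for $\eps_k\ge\Delta k^{-2/7}$}

The first instance is a rotation whose angular velocity decreases slowly with the radius.

\begin{theorem}\label{ex:plane}
Let $\Delta=K_0+2$. There is a single-valued, smooth, maximal $\beta$-strongly monotone operator $A=B$ on $\R^2$, with $A(0)=0$, which has the following property. If $\eps_k\ge\Delta k^{-2/7}$ for all large $k$, then for all sufficiently large $\|x_1\|$ we have $\|x_k\|\ge\exp(k^{3/7})$ for every $k$, and $\|u_k\|\to\infty$.
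\end{theorem}

\begin{proof}
For a large constant $L\ge2$ depending only on $\beta$, define on $\C$
\[
\ell(a)=L+\tfrac12\log(1+|a|^2),\qquad \eta(a)=\ell(a)^{-1/3},\qquad U(a)=\left(\eta(a)^4+\ii\eta(a)\right)a .
\]
The derivative of $\ell$ with respect to $\log|a|$ is a number $\chi\in[0,1]$. If $h$ has radial and tangential components $h_1$ and $h_2$ at $a$, then
\[
\inner{DU(a)h}{h}=\eta^4|h|^2-\tfrac43\chi\eta^7h_1^2-\tfrac13\chi\eta^4h_1h_2\ge\tfrac16\eta^4|h|^2 .
\]
So $U$ is maximal monotone and injective, and has an invertible derivative. Since $|U(a)|\to\infty$ as $|a|\to\infty$, it is a diffeomorphism of $\C$. Take $U'=U$ in \eqref{AB}. As $U$ is odd, $A=B$.

Consider a step from $x\ne0$, and write $\eta=\eta(x)$. For large $L$, Lemma~\ref{onestep}(a) gives $|a-x|\le|x|/2$, and hence $|\ell(a)-\ell(x)|\le1$. It follows, again for large $L$, that $|\eta(a)-\eta|\le\eta^4/2$ and $\eta(a)^4\le3\eta^4/2$. The same holds for $a'$. Thus Lemma~\ref{onestep}(b) applies at every step.

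Let $\rho_k=\log|x_k|$. The factor in Lemma~\ref{onestep}(b) is less than one only if $\eps_k<K_0\eta^2$. Hence $\rho_{k+1}\ge\rho_k-1/2$ for all $k$, provided $L$ is large. Given any $k_0$, we can therefore ensure that $\rho_k\ge k^{3/7}$ for all $k\le k_0$ by taking $|x_1|$ large. We show by induction that this inequality persists when $k_0$ is large.

Let $k\ge k_0$. If $\rho_k\ge k^{3/7}+1$, then $\rho_{k+1}\ge k^{3/7}+1/2\ge(k+1)^{3/7}$. Otherwise, $k^{3/7}\le\ell(x_k)\le k^{3/7}+L+2$, so that $\frac12k^{-2/7}\le\eta^2\le k^{-2/7}$. Then $\eps_k-K_0\eta^2\ge2k^{-2/7}$, and since $\theta_k\ge2$,
\[
\rho_{k+1}-\rho_k\ge\tfrac12\log(1+2k^{-4/7})\ge\tfrac12k^{-4/7}\ge(k+1)^{3/7}-k^{3/7}.
\]
This completes the induction. Finally, $|u_k|\ge\eta(x_k)|x_k|/2\to\infty$.
\end{proof}

\subsection{An instance in dimension three for $\sup k\eps_k^2=\infty$}

The second instance is a sum of ever slower rotations about a common axis. Each of them vanishes inside a cone, and converts part of its motion into motion along the axis.

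Write the points of $\R^3=\C\times\R$ as $x=(x^c,x^h)$, and call $x^h$ the height. Let $H$ be the half-space $\{x^h\ge0\}$. For $\eta>0$, $\kappa\in(0,1]$ and $(p,z)\in H$, define $\xi=0$ if $|p|\le\kappa z$, and otherwise
\[
\xi=\frac{\eta D(\kappa z+\ii D)}{|p|^2}\,p,\qquad\text{where }D=\sqrt{|p|^2-\kappa^2z^2}.
\]
Set $U_{\eta,\kappa}(p,z)=(\xi,-\kappa|\xi|)$.

\begin{lemma}\label{cone}
The map $U_{\eta,\kappa}$ is continuous and monotone on $H$. Moreover, $|\xi|\le\eta|p|$ and $|\xi-\ii\eta p|\le\eta\kappa z$.
\end{lemma}

\begin{proof}
Outside the cone we have $|\xi|=\eta D$, which gives continuity and the first bound. At every point of $H$,
\[
p=\kappa z\nu-\ii\xi/\eta\qquad\text{for some $\nu$ with }|\nu|\le1\text{ and }\inner\nu\xi=|\xi| .
\]
Indeed, this is clear inside the cone, and outside it we take $\nu=\xi/|\xi|$. The second bound follows. For two points of $H$, the same representation gives
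\[
\inner{p-p'}{\xi-\xi'}-\kappa(z-z')(|\xi|-|\xi'|)=\kappa z\left(|\xi'|-\inner\nu{\xi'}\right)+\kappa z'\left(|\xi|-\inner{\nu'}\xi\right)\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{ex:three}
Assume that $\dim\cX\ge3$, that $\{\eps_k\}$ is nonincreasing, and that $\sup_kk\eps_k^2=\infty$. Then there are maximal $\beta$-strongly monotone operators $A,B$ with $0\in(A+B)(0)$, and a point $x_1$, for which $\|x_k\|\to\infty$. If $\limsup_kk\eps_k^2/\log k=\infty$, they can be chosen so that $\{u_k\}$ is unbounded as well.
\end{theorem}

\begin{proof}
It suffices to treat $\cX=\R^3$, since we can let $A=B=\beta I$ on an orthogonal complement.

\emph{Construction.} The sequence $\tilde\eps_k=\min\{\eps_k,k^{-1/4}\}$ is positive and nonincreasing, tends to zero, and inherits each of the two growth hypotheses. Put $\kappa_0=1$. For $j=1,2,\dots$, choose an integer $N_j$ and define
\[
\eta_j=\left(\frac{\tilde\eps_{N_j}}{K_0+3}\right)^{1/2},\qquad \kappa_j=\frac{\eta_j^3\kappa_{j-1}}8,\qquad h_j=\frac{\eta_j^4\kappa_{j-1}^2}{128}.
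\]
Since $\kappa_{j-1}$ is fixed before $N_j$ is chosen, we can arrange that
\[
\eta_1\le\min\{\bar\eta,1/(32\theta_1)\},\qquad \eta_{j+1}\le\eta_j^4/2,\qquad h_j(N_j-1)\ge j .
\]
Under the stronger hypothesis, we can also arrange that $h_j(N_j-1)\ge j+\log N_j$. Note that $\sum_{i>j}\eta_i\le\eta_j^4$. By Lemma~\ref{cone}, the series below converges uniformly on bounded subsets of $H$, so that
\[
U=U'=N_H+\sum_{j\ge1}U_{\eta_j,\kappa_j}
\]
is maximal monotone. Define $A$ and $B$ by \eqref{AB}, and let $x_1=(1,1)$.

\emph{A general step.} Consider a step from $x=(p,z)$ with $p\ne0$ and $z>0$. All values of $U$ have nonpositive height. By \eqref{step}, the points $a$, $a'$ and $x_+$ therefore have height at least $z$, and the normal cone does not contribute. Both $|u^c|$ and $|u^h|$ are at most $2\eta_1|a^c|$, and similarly for $u'$. Lemma~\ref{onestep}(a), applied to the complex parts with $\lambda=2\eta_1$, shows that $|a^c|,|a'^c|\le2|p|$. So these four quantities are at most $4\eta_1|p|$.

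As $3+\beta\le2\theta_1$ and $\theta\le\theta_1$, each of $a,a',x_+$ has complex part within $|p|/4$ of $p$, and height in $[z,z+|p|/4]$. In terms of the slope $S(x)=|x^c|/x^h$, each of these three points $\tilde x$ satisfies
\begin{equation}\label{slope}
S(\tilde x)\le\frac54S(x),\qquad \frac1{S(\tilde x)}\le\frac43\left(\frac1{S(x)}+\frac14\right).
\end{equation}

\emph{A lower bound on the slope.} Fix $j$, and write $\eta=\eta_j$ and $\kappa=\kappa_{j-1}$. We claim that $S(x_k)\ge\kappa/4$ for all $k\le N_j$. This is true for $k=1$. If $S(x_k)>\kappa/2$, then $S(x_{k+1})\ge\kappa/3$ by \eqref{slope}.

Suppose instead that $\kappa/4\le S(x_k)\le\kappa/2$. By \eqref{slope}, $S(a)$ and $S(a')$ lie in $[\kappa/8,\kappa]$. Hence the summands of $U$ with index less than $j$ vanish at $a$ and $a'$. Lemma~\ref{cone} gives
\[
|u^c-\ii\eta a^c|\le\eta\kappa_ja^h+\eta^4|a^c|\le2\eta^4|a^c|,\qquad |u^h|\le2\kappa_j\eta|a^c|\le\tfrac12\eta^4x_k^h ,
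\]
and likewise for $u'$. For $k\le N_j$ we have $\eps_k\ge(K_0+3)\eta^2$. Thus Lemma~\ref{onestep}(b) shows that $|x^c|^2$ is multiplied in this step by at least $1+3\theta_k\eta^4$. On the other hand, $(x^h)^2$ is multiplied by at most $(1+\theta_k\eta^4)^2\le1+3\theta_k\eta^4$. So $S(x_{k+1})\ge S(x_k)$, and the claim follows by induction.

\emph{Growth of the height.} For $k\le N_j$, the claim and \eqref{slope} give $S(a)\ge\kappa/8$. The complex part $\xi$ of $U_{\eta_j,\kappa_j}(a)$ then satisfies
\[
|\xi|\ge\eta|a^c|-\eta\kappa_ja^h\ge\eta\kappa a^h/16 .
\]
Hence $-u_k^h\ge\kappa_j|\xi|\ge h_jx_k^h$, and $x_{k+1}^h\ge(1+2h_j)x_k^h\ge\exp(h_j)\,x_k^h$. We conclude that
\[
x_{N_j}^h\ge\exp\big(h_j(N_j-1)\big)\ge\exp(j),\qquad \|u_{N_j}\|\ge h_j\exp\big(h_j(N_j-1)\big).
\]
The height is nondecreasing, so it tends to infinity. Under the stronger hypothesis, $h_j\ge1/N_j$ gives $\|u_{N_j}\|\ge\exp(j)$.
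\end{proof}

\subsection{An infinite-dimensional instance for $\sum\eps_k^2=\infty$}

For the last instance, we prescribe the orbit and obtain the operators by monotone extension, as is done in performance estimation \cite{RTBG}. The normalized orbit follows a curve that keeps moving away from each of its earlier points. Slowing down along such a curve is compatible with monotonicity.

\begin{theorem}\label{ex:hilbert}
Assume that $\dim\cX=\infty$, that $\{\eps_k\}$ is nonincreasing, and that $\sum_k\eps_k^2=\infty$. Then there are maximal $\beta$-strongly monotone operators $A,B$ with $0\in(A+B)(0)$, and a point $x_1$, for which $\|x_k\|\to\infty$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\beta$ and $\eps_1$. Let $\mu$ be the probability measure on $\R$ with density $\frac12\sech(\pi\xi/2)$. Its Fourier transform is $\varphi(t)=\sech t$. We have $\varphi'=-\varphi\tanh$ and $\varphi''=\varphi-2\varphi^3$. Also, for each $j$ and bounded $h$, $|\varphi^{(j)}(t+h)|$ is bounded by a constant multiple of $\varphi(t)$. We regard $L^2(\mu;\C)$, with inner product $\re\int f\bar g\,d\mu$, as a closed subspace of $\cX$.

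\emph{Construction.} For $\zeta=(\eta,\theta)\in[-1,1]\times[\theta_*,\theta_1]$, put $\eps=\theta-\theta_*$, and define functions of $\xi$ by
\begin{gather*}
r_\zeta=\frac{1-(1+\eta^4)\exp(\ii\theta\eta\xi)}\theta,\qquad u_\zeta=\frac{r_\zeta}2-\frac{\eta^2\xi^2}4,\qquad u'_\zeta=\frac{r_\zeta}2+\frac{\eta^2\xi^2}4,\\
a_\zeta=1-(1+\beta)u_\zeta,\qquad a'_\zeta=1-2u_\zeta-(1+\beta)u'_\zeta .
\end{gather*}
For a small $\lambda>0$, let $\eta_k=\lambda\sqrt{\eps_k}\exp(2\eps_k)$ and $\zeta_k=(\eta_k,\theta_k)$. Then $\sum\eta_k^4=\infty$, $\eta_k^2\le K\lambda^2\eps_k$, and
\begin{equation}\label{tie}
0\le(\theta_k-\theta_l)\eta_l\le(\eta_k-\eta_l)/2\qquad\text{for }k<l .
\end{equation}
Let $x_k=R_k\exp(\ii t_k\xi)$, where $R_1=1$, $t_1=0$, $R_{k+1}=(1+\eta_k^4)R_k$ and $t_{k+1}=t_k+\theta_k\eta_k$. Then $\|x_k\|=R_k\to\infty$. Let $u_k=u_{\zeta_k}x_k$, and define $u_k'$, $a_k$ and $a_k'$ in the same way. These vectors satisfy \eqref{step} with $x=x_k$ and $x_+=x_{k+1}$.

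It suffices to show that $\{(0,0)\}\cup\{(a_k,u_k)\}_k$ and $\{(0,0)\}\cup\{(a'_k,u'_k)\}_k$ are monotone. Indeed, we can then use maximal monotone extensions of these sets as $U$ and $U'$ in \eqref{AB}. We treat both sets at once and drop the primes. With $c=(\theta_*-1)/2$ for the first set and $c=(\theta_*+1)/2$ for the second, the Taylor expansions in $\eta$ are
\begin{equation}\label{taylor}
a_\zeta=1+\ii c\eta\xi+\mathcal O(\eta^2),\qquad u_\zeta=-\tfrac\ii2\eta\xi+\tfrac14(2c+\eps)\eta^2\xi^2+\mathcal O(\eta^3).
\end{equation}
Define
\[
\Psi(\zeta,\tilde\zeta,\tau)=\re\int\left(a_\zeta\overline{u_{\tilde\zeta}}+u_\zeta\overline{a_{\tilde\zeta}}\right)\exp(-\ii\tau\xi)\,d\mu,\qquad P(\zeta)=\tfrac12\Psi(\zeta,\zeta,0).
\]
Fix $k<l$, and put $\zeta=\zeta_k=(\eta,\theta)$, $\tilde\zeta=\zeta_l=(\tilde\eta,\tilde\theta)$, $\tilde\eps=\eps_l$ and $\tau=t_l-t_k\ge\theta\eta$. We will prove that, for small $\lambda$,
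\begin{equation}\label{goal}
\Psi(\zeta,\tilde\zeta,\tau)\le\Psi(\tilde\zeta,\tilde\zeta,\tau)\le2P(\tilde\zeta),\qquad 0\le P(\tilde\zeta)\le P(\zeta).
\end{equation}
This implies monotonicity, because $\inner{a_k}{u_k}=R_k^2P(\zeta)\ge0$ and
\[
\inner{a_k-a_l}{u_k-u_l}=R_k^2P(\zeta)+R_l^2P(\tilde\zeta)-R_kR_l\Psi(\zeta,\tilde\zeta,\tau)\ge(R_k-R_l)^2P(\tilde\zeta)\ge0 .
\]

\emph{The first inequality in \eqref{goal}.} The function $\Psi$ is a finite sum of terms $\varphi^{(j)}(\tau+h)$, whose coefficients and shifts $h$ are smooth in $(\zeta,\tilde\zeta)$. Hence each derivative of $\Psi/\varphi(\tau)$ with respect to $(\zeta,\tilde\zeta)$ is bounded uniformly in $\tau$. By \eqref{taylor},
\[
\Psi(\zeta,\tilde\zeta,\tau)=\frac{\eta-\tilde\eta}2\varphi'(\tau)-\left[\frac{c(\eta-\tilde\eta)^2}2+\frac{\eps\eta^2+\tilde\eps\tilde\eta^2}4\right]\varphi''(\tau)+\varphi(\tau)\,Q(\zeta,\tilde\zeta,\tau),
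\]
where $Q$ has uniformly bounded derivatives in $(\zeta,\tilde\zeta)$, and is of order three in $(\eta,\tilde\eta)$ for all $\theta,\tilde\theta$. Move the first argument of $Q$ from $\tilde\zeta$ to $(\tilde\eta,\theta)$, and then to $\zeta$. Using \eqref{tie}, we obtain
\[
|Q(\zeta,\tilde\zeta,\tau)-Q(\tilde\zeta,\tilde\zeta,\tau)|\le K(\theta-\tilde\theta)\tilde\eta^3+K(\eta-\tilde\eta)\eta^2\le K(\eta-\tilde\eta)\eta^2 .
\]
By \eqref{tie} again, $0\le\eps\eta^2-\tilde\eps\tilde\eta^2\le(\eta-\tilde\eta)(2\eps+\frac12)\eta$. Since $-\varphi''\le\varphi$ and $\tanh\tau\ge\theta\eta-K\eta^2$, it follows that
\[
\Psi(\zeta,\tilde\zeta,\tau)-\Psi(\tilde\zeta,\tilde\zeta,\tau)\le\varphi(\tau)(\eta-\tilde\eta)\,\eta\left[-\frac{\theta_*-c}2+\frac18+K\eta\right].
\]
As $\theta_*-c>1/2$, the bracket is negative for small $\lambda$.

\emph{The remaining inequalities.} Changing the sign of $\eta$ conjugates $a_\zeta$ and $u_\zeta$. Hence $\re(a_\zeta\overline{u_\zeta})$ is even in $\eta$, and Taylor's formula gives
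\[
\left|\re(a_\zeta\overline{u_\zeta})-\tfrac14\eps\eta^2\xi^2\right|\le K\eta^4(1+\xi^8).
\]
Moreover,
\[
\int\xi^2(1-\cos\tau\xi)\,d\mu=1+\varphi''(\tau)\ge1-\varphi(\tau)\ge\min\{1,\tau^2\}/K ,
\]
while $\int(1+\xi^8)(1-\cos\tau\xi)\,d\mu\le K\min\{1,\tau^2\}$. Therefore
\[
2P(\tilde\zeta)-\Psi(\tilde\zeta,\tilde\zeta,\tau)=2\int\re(a_{\tilde\zeta}\overline{u_{\tilde\zeta}})(1-\cos\tau\xi)\,d\mu\ge\tilde\eta^2\left(\tilde\eps/K-K\tilde\eta^2\right)\min\{1,\tau^2\},
\]
which is nonnegative for small $\lambda$.

Finally, $P(\zeta)=\eps\eta^2/4+\eta^4P_1(\zeta)$ with $P_1$ smooth. So $P(\tilde\zeta)\ge0$ for small $\lambda$. Also, $\partial_\theta P=\eta^2/4+\mathcal O(\eta^4)$ and $\partial_\eta P=\eps\eta/2+\mathcal O(\eta^3)$. For small $\lambda$, these are positive along the path from $\tilde\zeta$ to $\zeta$ used above. Hence $P(\tilde\zeta)\le P(\zeta)$, and \eqref{goal} is proved.
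\end{proof}

\section{Concluding remarks}\label{sec:end}

In every dimension greater than one, the bound $2+\beta$ of \cite{MS} cannot be exceeded by a constant, but it can be exceeded by a nonsummable amount. Table~\ref{tab} collects the results. For example, $\eps_k=k^{-1/2}$ is admissible in every finite dimension but not in $\ell^2$, and $\eps_k=k^{-1/3}$ is admissible in $\R^2$ but not in $\R^3$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\dim\cX$ & Admissible if & Not admissible if & Theorems\\ \hline\hline
$2$ & $\eps_k\le\delta k^{-2/7}$ eventually & $\eps_k\ge\Delta k^{-2/7}$ eventually & \ref{thm:plane}, \ref{ex:plane}\\ \hline
$3,4,\dots$ & $\sup k\eps_k^2<\infty$ & $\sup k\eps_k^2=\infty$, $\eps_k$ nonincreasing & \ref{thm:finite}, \ref{ex:three}\\ \hline
$\infty$ & $\sum\eps_k^2<\infty$ & $\sum\eps_k^2=\infty$, $\eps_k$ nonincreasing & \ref{thm:l2}, \ref{ex:hilbert}\\ \hline
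\end{tabular}
\caption{Admissibility of the excess $\eps_k=\theta_k-2-\beta\ge0$ for two maximal $\beta$-strongly monotone operators, $\beta>0$.}\label{tab}
\end{table}

We close with three limitations. First, the planar constants $\delta$ and $\Delta$ are not shown to coincide. Second, admissibility concerns $\{x_k\}$. We proved that $\{u_k\}$ is also unbounded in the planar instance, and in the three-dimensional one when $\limsup k\eps_k^2/\log k=\infty$, but we have not characterized the convergence of $\{u_k\}$ alone. Third, the counterexamples rely on rotations. The convergence theorems cover subdifferentials of strongly convex functions, but we do not claim that they are sharp for that subclass.

\end{document}
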